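# A UNIFORM SCHUR COMPLEMENT BOUND FOR DOUBLE SADDLE POINT SYSTEMS AT LIQUID CRYSTAL GROUND STATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a one-dimensional liquid crystal director model, Beik and Benzi observed that $BAB^T$ is a good approximate inverse of the Schur complement $BA^{-1}B^T$. We ask whether this survives in higher dimensions, where the director can have defects. It does at every global minimizer of the discrete energy, provided $A$ is replaced by its vector Laplacian part $A_0$. For the one-constant energy without applied field, on any weakly acute mesh, the eigenvalues of $(BA_0B^T)(BA_0^{-1}B^T)$ lie in $[1,9]$, and the unit vector constraint satisfies an inf-sup condition with the best possible constant $1/3$. For general meshes, unequal elastic constants and electric fields, we obtain bounds that depend only on the element shapes, the model parameters and the oscillation of the discrete potential. The uniform eigenvalue bound fails for local minimizers.

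**Key words.** saddle point problems, Schur complement, preconditioning, liquid crystals, inf-sup condition, Hardy inequality

**AMS subject classifications.** 65F08, 65N30, 58E20, 76A15

## 1. Introduction.

This paper concerns the linear systems

$$\mathscr A u\equiv\begin{bmatrix}A&B^T&C^T\\ B&0&0\\ C&0&-D\end{bmatrix}\begin{bmatrix}x\\y\\z\end{bmatrix}=b,\qquad B=\operatorname{diag}(\mathbf n_1^T,\dots,\mathbf n_k^T)\in\mathbb R^{k\times 3k}, \tag{1.1}$$

produced by Newton's method in liquid crystal director modeling [16]. The unknowns $x$, $y$ and $z$ update the nodal directors $\mathbf n_i\in\mathbb R^3$, the multipliers of the constraints $|\mathbf n_i|=1$, and the electric potential. When the constraints hold, $BB^T=I$.

The block solvers of Beik and Benzi require inner iterations with $S_B=BA^{-1}B^T$. They precondition these by multiplication with $BAB^T$ and report very good results in one space dimension [2, Sect. 5.2]. The orthogonality of the rows of $B$ does not explain this. It yields only the Kantorovich bound [14], which grows like the condition number of $A$. We ask which property of the director is responsible, and whether it persists in the presence of defects.

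In general the question has to be posed for the part $A_0=K\otimes I_3$ of $A$, where $K$ is the scalar stiffness matrix, because a point defect can make $A$ indefinite (section 5.2). We set

$$X=BA_0B^T,\qquad S_0=BA_0^{-1}B^T. \tag{1.2}$$

The matrix $X$ has entries $K_{ij}\,\mathbf n_i\cdot\mathbf n_j$ and is as sparse as $K$.

Our answer is that global minimality of the energy suffices, with no smoothness at all. Consider the one-constant energy without applied field, on a mesh whose stiffness matrix has no positive off-diagonal entries. At every global minimizer we prove

$$\sigma(XS_0)\subset[1,9],\qquad \min_{y\ne0}\max_{x\ne0}\frac{y^TBx}{\|x\|_{A_0}\|y\|_{K^{-1}}}\ge\frac13, \tag{1.3}$$

whatever the domain, the boundary data and the mesh size. The constant $1/3$ cannot be improved. We extend both bounds, with other constants, to shape regular meshes, unequal elastic constants and applied fields. In the last case the constants also involve the oscillation of the discrete potential.

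The closest earlier results are the inf-sup conditions of Hu, Tai and Winther [12] and of Bartels, Palus and Wang [1, Lemma 3.1]. The latter holds on quasi-uniform meshes with constant $c/\|\mathbf n\|_{W^{1,\infty}}$. It does not require minimality, but the constant is of order $h$ at a point defect. Bouck and Nochetto [3] point out that the Lipschitz bound needed for mesh independence excludes defects. Inf-sup conditions in non-Hilbert norms are studied in [8], and augmented Lagrangian methods [13, 19] control the Schur complement by modifying the leading block. The approximation $BAB^T$ is the case $BB^T=I$ of Elman's BFBt preconditioner [6]; see [7] for double saddle point systems.

The main step is a Hardy-type inequality for the energy density. For stable harmonic maps into $\mathbb S^q$, $q\ge3$, Schoen and Uhlenbeck [17] obtained such an inequality with constant $q/(q-2)$. This gives nothing for the liquid crystal case $q=2$. There we obtain the sharp constant $8$ for global minimizers. We average over radial projections with displaced centers, an idea that Hardt, Kinderlehrer and Lin used to bound the energy on balls [9, 10].

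Section 2 describes the model and reduces (1.3) to a scalar inequality, which is proved in section 3. The consequences for preconditioning are drawn in section 4. Section 5 treats three examples analytically, and section 6 lists what remains open.

## 2. The model and an algebraic reduction.

For symmetric matrices, $M\succ0$ and $M\succeq0$ mean that $M$ is positive definite (SPD) and positive semidefinite, respectively. We write $\|x\|_M^2=x^TMx$.

**2.1. Ground states.** Let $\Omega$ be a bounded polyhedral domain in a $d$-dimensional subspace of $\mathbb R^3$, with a conforming simplicial mesh. Nodal functions are identified with their piecewise linear interpolants. The *shape constant* $\chi$ is the least number such that

$$h_T|\nabla v|\le\chi\,(\max_Tv-\min_Tv)$$

for every element $T$, of diameter $h_T$, and every affine $v$. If $d=1$, then $\chi=1$.

The director is prescribed at a nonempty set of *anchored* nodes, and the other $k$ nodes are free. Vectors in $\mathbb R^k$ and $\mathbb R^{3k}$ are extended by zero to the anchored nodes. A field $\mathbf n$ is *admissible* if it has the prescribed values and $|\mathbf n_i|=1$ at all nodes. The potential is prescribed at a nonempty subset of the anchored nodes, the *electrodes*, and is unknown at the other $p$ nodes.

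With the nodal basis functions $\varphi_i$, put

$$E_T(v)=\int_T|\nabla v|^2,\qquad E(v)=\sum_TE_T(v)=\sum_{i<j}w_{ij}|v_i-v_j|^2,\qquad w_{ij}=-\int_\Omega\nabla\varphi_i\cdot\nabla\varphi_j .$$

The matrix $K\succ0$ is defined by $\phi^TK\phi=E(\phi)$ for $\phi\in\mathbb R^k$. The mesh is *weakly acute* if $w_{ij}\ge0$ for $i\neq j$. This holds when $d=1$, and whenever no element has an obtuse dihedral angle.

The elastic energy is $W=\sum_TW_T$, where $W_T$ is a continuous function of the nodal values on $T$ and, for some $\kappa\ge1$,

$$E_T(\mathbf n)\le W_T(\mathbf n)\le\kappa E_T(\mathbf n)\quad\text{for all admissible }\mathbf n. \tag{2.1}$$

The *one-constant energy* is $W=E$. The nematic Oseen–Frank energy satisfies (2.1) after scaling and the usual addition of a null Lagrangian [9]. The electric energy is computed by nodal quadrature:

$$Q(\mathbf n,U)=\sum_T\sum_{i\in T}m_T\,\nabla U_T^T\,\varepsilon(\mathbf n_i)\,\nabla U_T,\qquad \varepsilon(\mathbf n_i)=\beta I+\mathbf n_i\mathbf n_i^T,$$

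where $\beta>0$, $m_T=|T|/(d+1)$ and $\nabla U_T=\nabla U|_T$. The *potential of* $\mathbf n$ is the minimizer of $Q(\mathbf n,\cdot)$ with the given electrode values. For $\alpha\ge0$, a *ground state* is a global minimizer, among admissible fields, of

$$\Phi(\mathbf n)=W(\mathbf n)-\alpha^2\min_UQ(\mathbf n,U).$$

Ground states exist by compactness. For $d=1$ and $W=E$ this is the model of [2, 16]. Given a ground state with potential $U$, we measure the strength of the field by

$$\zeta=\chi^2\alpha^2V^2(1+1/\beta),\qquad V=\max U-\min U. \tag{2.2}$$

If $U$ obeys the maximum principle, as it does for $d=1$, then $V$ is the applied voltage.

For $W=E$, the matrix $\mathscr A$ is the Hessian of

$$\mathcal L=\tfrac12E(\mathbf n)-\tfrac12\alpha^2Q(\mathbf n,U)+\tfrac12\sum_i\lambda_i(|\mathbf n_i|^2-1).$$

Define

$$\mu_i=\tfrac12\sum_jw_{ij}|\mathbf n_i-\mathbf n_j|^2,\qquad M_i=\alpha^2\sum_{T\ni i}m_T\nabla U_T\nabla U_T^T .$$

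At a critical point, the equation $\mathbf n_i\cdot\partial\mathcal L/\partial\mathbf n_i=0$ gives $\lambda_i=\mathbf n_i^TM_i\mathbf n_i-\mu_i$, and

$$\begin{gathered}A=A_0+\operatorname{diag}(\lambda_iI_3-M_i),\qquad z^TDz=\alpha^2Q(\mathbf n,z),\\ z^TCx=-\alpha^2\sum_T\sum_{i\in T}m_T\,\nabla z_T^T\,(x_i\mathbf n_i^T+\mathbf n_ix_i^T)\,\nabla U_T.\end{gathered} \tag{2.3}$$

If $\alpha=0$, the third block row and column are omitted and $p=0$.

**Remark 2.1.** A critical point with $A\succeq0$ is a ground state. Indeed, $\mathcal L(\cdot,\lambda,U)$ is then a convex quadratic, so $\Phi(\mathbf n')\ge2\mathcal L(\mathbf n',\lambda,U)\ge2\mathcal L(\mathbf n,\lambda,U)=\Phi(\mathbf n)$ for all admissible $\mathbf n'$. At an equilibrium, our hypothesis is therefore weaker than the assumption $A\succ0$ of [2].

**2.2. Reduction to a scalar inequality.** In this subsection the $\mathbf n_i$ are arbitrary unit vectors. Let $\Pi=B^TB$, a projector. We recall two standard facts.

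**Lemma 2.2.** *Let $H\succ0$ have order $3k$. Then $BH^{-1}B^T\succeq(BHB^T)^{-1}$ and $\lambda_{\max}\big((BHB^T)(BH^{-1}B^T)\big)=\|\Pi\|_H^2$.*

*Proof.* The Gram matrix of the columns of $[H^{1/2}B^T,\ H^{-1/2}B^T]$ has identity off-diagonal blocks. Its Schur complement is positive semidefinite, which is the first claim. The second follows from $\|\Pi\|_H^2=\lambda_{\max}(H^{-1}B^T(BHB^T)B)$ by cyclic permutation of the factors. □

An SPD matrix with nonpositive off-diagonal entries is called a Stieltjes matrix.

**Proposition 2.3.** *Let $L$ be a Stieltjes matrix of order $k$ and let $H=L\otimes I_3$. If $BHB^T\preceq\eta L$, then*

$$\sigma\big((BHB^T)(BH^{-1}B^T)\big)\subset[1,\eta]\qquad\text{and}\qquad BH^{-1}B^T\succeq\eta^{-1}L^{-1}.$$

*Proof.* By Lemma 2.2, it suffices to show that $\|\Pi\|_H^2\le\eta$. Note that $\eta\ge1$, because $BHB^T$ and $L$ have the same diagonal. If $x_i=r_i\hat x_i$ with $r_i\in\mathbb R$ and $|\hat x_i|=1$, then

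$$\|x\|_H^2=r^TLr+\sum_{i<j}|L_{ij}|\,r_ir_j\,|\hat x_i-\hat x_j|^2. \tag{2.4}$$

Given $x$, take $r_i=|x_i|$ and call the two terms on the right $a^2$ and $b^2$. Applying (2.4) to $B^Tr$ gives

$$\sum_{i<j}|L_{ij}|\,r_ir_j\,|\mathbf n_i-\mathbf n_j|^2\le(\eta-1)a^2 .$$

The matrix $R=2\Pi-I$ has orthogonal diagonal blocks $R_i=2\mathbf n_i\mathbf n_i^T-I$, and $\|R_i-R_j\|_2=2|\mathbf n_i\times\mathbf n_j|\le2|\mathbf n_i-\mathbf n_j|$. Thus $Rx$ has the same moduli $r_i$ as $x$, and

$$|R_i\hat x_i-R_j\hat x_j|\le|\hat x_i-\hat x_j|+2|\mathbf n_i-\mathbf n_j|.$$

By (2.4) and Minkowski's inequality,

$$\|Rx\|_H^2\le a^2+\big(b+2\sqrt{\eta-1}\,a\big)^2\le\rho^2\|x\|_H^2 ,$$

where $\rho=\sqrt\eta+\sqrt{\eta-1}$ is the norm of the shear $(a,b)\mapsto(a,b+2\sqrt{\eta-1}\,a)$.

Let $u\in\operatorname{range}(\Pi)$ and $v\in\ker(\Pi)$ have unit $H$-norm. Since $R(u\pm v)=u\mp v$, we get

$$|u^THv|\le\frac{\rho^2-1}{\rho^2+1}=\sqrt{1-1/\eta}.$$

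Hence $\|u+tv\|_H^2\ge1/\eta$ for all real $t$, that is, $\|\Pi\|_H^2\le\eta$. □

On a weakly acute mesh, (2.4) gives

$$\phi^TX\phi=E(\phi)+\sum_{i<j}w_{ij}\phi_i\phi_j|\mathbf n_i-\mathbf n_j|^2\le E(\phi)+\sum_i\mu_i\phi_i^2. \tag{2.5}$$

It remains to bound the last sum by a multiple of $E(\phi)$.

## 3. Hardy-type inequalities for ground states.

We treat first the one-constant energy on weakly acute meshes, and then the general case. Both use the following lemma, which replaces the nonlocal electric energy by a nodal one. Put

$$\nu_i=\frac{\alpha^2}{\beta}\sum_{T\ni i}m_T\nabla U_T^T\varepsilon(\mathbf n_i)\nabla U_T .$$

**Lemma 3.1.** *Let $\mathbf n$ be a ground state. There are $3\times3$ matrices $G_i\succeq0$ with $\mathbf n_i^TG_i\mathbf n_i\le\nu_i$ such that*

$$W(\mathbf n)-\sum_i\mathbf n_i^TG_i\mathbf n_i\le W(\mathbf n')-\sum_i(\mathbf n_i')^TG_i\mathbf n_i' \tag{3.1}$$

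*for all admissible $\mathbf n'$. Moreover,*

$$\sum_i\nu_i\phi_i^2\le4\zeta E(\phi)\qquad\text{for all }\phi\in\mathbb R^k. \tag{3.2}$$

*Proof.* Let $q_{T,i}=\varepsilon(\mathbf n_i)\nabla U_T$ and

$$G_i=\frac{\alpha^2}{\beta(\beta+1)}\sum_{T\ni i}m_T\,q_{T,i}q_{T,i}^T .$$

The bound on $\mathbf n_i^TG_i\mathbf n_i$ follows from $(\beta+1)(\mathbf n_i\cdot g)^2\le g^T\varepsilon(\mathbf n_i)g$. The minimality of $U$ means that

$$\sum_{T}\sum_{i\in T}m_T\,q_{T,i}\cdot\nabla\psi_T=0\quad\text{whenever $\psi$ vanishes at the electrodes.} \tag{3.3}$$

Let $U'$ be the potential of $\mathbf n'$. We use the inequality $g^T\varepsilon g\ge2q\cdot g-q^T\varepsilon^{-1}q$, together with (3.3) for $\psi=U'-U$. This gives

$$Q(\mathbf n',U')-Q(\mathbf n,U)\ge\sum_{T}\sum_{i\in T}m_T\,q_{T,i}^T\big(\varepsilon(\mathbf n_i)^{-1}-\varepsilon(\mathbf n_i')^{-1}\big)q_{T,i}.$$

Since $\varepsilon(u)^{-1}=\beta^{-1}I-uu^T/(\beta(\beta+1))$ for $|u|=1$, (3.1) follows from $\Phi(\mathbf n)\le\Phi(\mathbf n')$.

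For (3.2), subtract a constant from $U$ so that $|U|\le V/2$, and take $\psi_i=\phi_i^2U_i$. Let $\phi_T=\max_T|\phi|$, and let $\varepsilon_T$ be the mean of $\varepsilon(\mathbf n_i)$ over the vertices of $T$. On $T$ we have $\psi=\phi_T^2U-r_T$, where the affine function $r_T$ has nodal values $(\phi_T^2-\phi_i^2)U_i$. These are at most $V\phi_Th_T|\nabla\phi|$ in modulus, so $|\nabla r_T|\le2\chi V\phi_T|\nabla\phi|$. By (3.3) and the Cauchy–Schwarz inequality,

$$J:=\sum_T|T|\phi_T^2\,\nabla U_T^T\varepsilon_T\nabla U_T=\sum_T|T|\,\nabla U_T^T\varepsilon_T\nabla r_T\le2\chi V\sqrt{(\beta+1)J\,E(\phi)} .$$

As $\sum_i\nu_i\phi_i^2\le\alpha^2J/\beta$, this proves (3.2). □

**3.1. Weakly acute meshes.** Let $\langle\cdot\rangle$ denote the mean over $\omega\in\mathbb S^2$, and put $\|f\|^2=\langle|f|^2\rangle$. For $u\in\mathbb S^2$ and $t\ge0$ we regard

$$F_t(u)=\frac{u+t\omega}{|u+t\omega|}$$

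as a function of $\omega$. We shall compare $\mathbf n$ with the fields $F_{s\phi_i^2}(\mathbf n_i)$, $s>0$. For the point defect $\xi/|\xi|$ and $\phi^2=1/|\xi|$, these fields are the translates of the defect, which motivates the choice. Displacing a defect is also the comparison used by Brezis, Coron and Lieb [5] to exclude defects of higher degree.

**Lemma 3.2.** *Let $u,v\in\mathbb S^2$, let $a,b\in\mathbb R$, and let $G$ be a symmetric $3\times3$ matrix. Then*

$$\int_0^\infty\Big(\|F_{sa^2}(u)-F_{sb^2}(v)\|^2-|u-v|^2\Big)\frac{ds}{s^2}\le\frac{\pi^2}{16}\Big(8(a-b)^2-\frac{a^2+b^2}2|u-v|^2\Big), \tag{3.4}$$

$$\int_0^\infty\Big(\big\langle F_{sa^2}(u)^TG\,F_{sa^2}(u)\big\rangle-u^TGu\Big)\frac{ds}{s^2}=\frac{\pi^2}{16}\,a^2\big(\operatorname{tr}G-3u^TGu\big). \tag{3.5}$$

*Proof.* The brackets on the left are bounded. Near $s=0$ they are smooth even functions vanishing at $0$, so both integrals converge. We may assume $0\le b\le a$. There are four steps.

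*Step I.* Let $\theta$ be the angle between $u$ and $\omega$, let $\gamma$ be the angle between $u$ and $F_t(u)$, and let $\ell=|u+t\omega|$. Then

$$\ell^2=(t+\cos\theta)^2+\sin^2\theta,\qquad \sin\gamma=t\sin\theta/\ell .$$

We have $\int_{\mathbb R}\ell^{-2}dt=\pi/\sin\theta$ and $\int_{\mathbb R}\ell^{-4}dt=\pi/(2\sin^3\theta)$. Using the symmetry $(t,\theta)\mapsto(-t,\pi-\theta)$, we find

$$\int_0^\infty\langle\sin^2\gamma\rangle\frac{dt}{t^2}=\frac14\int_0^\pi\pi\sin^2\theta\,d\theta=\frac{\pi^2}8,\qquad \int_0^\infty\Big\langle\frac{\sin^2\gamma}{\ell^2}\Big\rangle\frac{dt}{t^2}=\frac14\int_0^\pi\frac\pi2\,d\theta=\frac{\pi^2}8. \tag{3.6}$$

Next, $\langle\ell^{-2}\rangle=\frac1{2t}\log\frac{1+t}{|1-t|}$. This equals $\sum_{j\ge0}t^{2j}/(2j+1)$ for $t<1$ and $\sum_{j\ge0}t^{-2j-2}/(2j+1)$ for $t>1$. Since $\sum_{j\ge0}\frac1{(2j+1)(2j+3)}=\frac12$, termwise integration gives

$$\int_0^\infty\big(\langle\ell^{-2}\rangle-1\big)\frac{dt}{t^2}=\frac12+\Big(\frac12-1\Big)=0, \tag{3.7}$$

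with absolute convergence. By rotational symmetry about $u$,

$$\langle F_t(u)F_t(u)^T\rangle=uu^T+\tfrac12\langle\sin^2\gamma\rangle(I-3uu^T).$$

Thus (3.5) follows from (3.6) and the substitution $t=sa^2$.

*Step II.* Fix $t\ne1$. The derivative of $F=F_t(u)$ along a unit tangent vector $\tau$ at $u$ is $(I-FF^T)\tau/\ell$. By symmetry about $u$, its mean square is

$$e(t)=\big\langle\ell^{-2}\big(1-\tfrac12\sin^2\gamma\big)\big\rangle .$$

By (3.6) and (3.7),

$$\int_0^\infty\big(e(sa^2)-1\big)\frac{ds}{s^2}=-\frac{\pi^2}{16}a^2. \tag{3.8}$$

Let $u(\vartheta)$ be a great circle with unit speed, $u(0)=u$ and $u(\delta)=v$. Expand $f(\vartheta)=F_t(u(\vartheta))=\sum_jf_j\mathrm e^{\mathrm ij\vartheta}$. By rotational symmetry, $\|f(\vartheta+\delta)-f(\vartheta)\|$ does not depend on $\vartheta$. Parseval's identity and $|\mathrm e^{\mathrm ij\delta}-1|\le|j|\,|\mathrm e^{\mathrm i\delta}-1|$ therefore give

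$$\|F_t(u)-F_t(v)\|^2\le|\mathrm e^{\mathrm i\delta}-1|^2\sum_jj^2\|f_j\|^2=e(t)\,|u-v|^2. \tag{3.9}$$

*Step III.* Let $\dot F_t=\partial_tF_t(u)$. Then $t\dot F_t=-(I-FF^T)u/\ell$, which has length $\sin\gamma/\ell$. Hence $\int_0^\infty\|\dot F_t\|^2dt=\pi^2/8$ by (3.6). For $\omega\ne-u$ the map $t\mapsto F_t(u)$ is smooth, and the Cauchy–Schwarz inequality yields

$$\|F_{sa^2}(u)-F_{sb^2}(u)\|^2\le(a-b)\int_b^a4s^2r^2\|\dot F_{sr^2}\|^2\,dr .$$

Integrating first in $s$, we obtain

$$\int_0^\infty\|F_{sa^2}(u)-F_{sb^2}(u)\|^2\frac{ds}{s^2}\le\frac{\pi^2}2(a-b)^2. \tag{3.10}$$

*Step IV.* In a Hilbert space, the sum of the squared diagonals of a quadrilateral is at most the sum of its squared sides. Apply this to the vertices $F_t(u),F_t(v),F_{t'}(v),F_{t'}(u)$. A reflection of $\mathbb R^3$ exchanging $u$ and $v$ shows that the diagonals have equal length, and that $\|F_t(u)-F_{t'}(u)\|=\|F_t(v)-F_{t'}(v)\|$. With (3.9) we get, for $t,t'\neq1$,

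$$\|F_t(u)-F_{t'}(v)\|^2\le\frac{e(t)+e(t')}2|u-v|^2+\|F_t(u)-F_{t'}(u)\|^2 .$$

Put $t=sa^2$ and $t'=sb^2$. Then (3.4) follows from (3.8) and (3.10). □

**Theorem 3.3.** *Let $W=E$ and let the mesh be weakly acute. Every ground state satisfies*

$$\sum_i\mu_i\phi_i^2\le8(1+\zeta)\,E(\phi)\qquad\text{for all }\phi\in\mathbb R^k. \tag{3.11}$$

*Proof.* For $s>0$ and all but finitely many $\omega$, the field $\mathbf n_i'=F_{s\phi_i^2}(\mathbf n_i)$ is defined. It is admissible because $\phi$ vanishes at the anchored nodes. Insert it in (3.1), take the mean over $\omega$, and integrate against $s^{-2}ds$. Since $w_{ij}\ge0$, Lemma 3.2 applies edge by edge and gives

$$0\le8E(\phi)-\sum_i\mu_i\phi_i^2+\sum_i\phi_i^2\big(3\mathbf n_i^TG_i\mathbf n_i-\operatorname{tr}G_i\big).$$

As $G_i\succeq0$, the last bracket is at most $2\mathbf n_i^TG_i\mathbf n_i\le2\nu_i$. Now use (3.2). □

**Remark 3.4.** For $\alpha=0$ the proof uses nothing about the mesh except $w_{ij}\ge0$, so (3.11) holds on any finite weighted graph. In this case $\lambda_i=-\mu_i$, and the theorem says that $-7A_0\preceq A\preceq A_0$.

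**3.2. General meshes and energies.** We now use the auxiliary energy

$$\hat E_T(v)=\frac{|T|}{h_T^2}\sum_{\{i,j\}\subset T}|v_i-v_j|^2,\qquad \hat E(v)=\sum_T\hat E_T(v)=\sum_{i<j}\hat w_{ij}|v_i-v_j|^2 .$$

Its weights are nonnegative, and

$$\tfrac16\hat E_T\le E_T\le\chi^2\hat E_T,\qquad|w_{ij}|\le\chi^2\hat w_{ij}. \tag{3.12}$$

Put $\hat\mu_i=\frac12\sum_j\hat w_{ij}|\mathbf n_i-\mathbf n_j|^2$. The next proof combines the projections of [9, 10] with hole filling [18] and integration over level sets [15].

**Theorem 3.5.** *Let $W$ satisfy (2.1). There is a constant $c$, depending only on $\chi$ and $\kappa$, such that every ground state satisfies*

$$\sum_i\hat\mu_i\phi_i^2\le c(1+\zeta)\hat E(\phi)\qquad\text{for all }\phi\in\mathbb R^k .$$

*Proof.* We may assume $\phi\ge0$. Put

$$\phi_T=\max_T\phi,\qquad N(s)=\sum_{\phi_T>s}\hat E_T(\mathbf n),\qquad g(s)=\sum_{\phi_i>s}\nu_i .$$

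Fix $q>1$ and $s>0$. With $a$ uniformly distributed in the unit ball of $\mathbb R^3$, define

$$\psi_i=\min\Big\{1,\frac{(\phi_i-s)_+}{(q-1)s}\Big\},\qquad v_i=(1-\psi_i)\mathbf n_i+\psi_ia,\qquad \mathbf n_i'=\frac{v_i}{|v_i|}.$$

The mean of $|v_i|^{-2}$ is at most $48$. Indeed, $|v_i|\ge1/2$ if $\psi_i\le1/4$. Otherwise the mean is at most that of $|\psi_ia|^{-2}$, which is $3\psi_i^{-2}$.

We have $|\mathbf n_i'-\mathbf n_j'|\le2|v_i-v_j|/|v_i|$. With $\psi_T=\max_T\psi$, we also have

$$v_i=(1-\psi_T)\mathbf n_i+\psi_Ta+(\psi_T-\psi_i)(\mathbf n_i-a)\qquad(i\in T).$$

Hence the mean of $\hat E_T(\mathbf n')$ is at most an absolute constant times $(1-\psi_T)^2\hat E_T(\mathbf n)+\hat E_T(\psi)$.

Now $\mathbf n_i'=\mathbf n_i$ if $\phi_i\le s$, and $\psi_T=1$ if $\phi_T>qs$. Averaging (3.1) and using (2.1) and (3.12), we get

$$N(s)\le c_0\big(N(s)-N(qs)+\hat E(\psi)+g(s)\big), \tag{3.13}$$

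where $c_0$ depends only on $\chi$ and $\kappa$, and not on $q$. For $\phi_j\le\phi_i$, the Cauchy–Schwarz inequality gives

$$(\psi_i-\psi_j)^2\le\frac{\phi_i-\phi_j}{(q-1)^2s^2}\int_{\phi_j}^{\phi_i}\mathbf 1_{\{s<r<qs\}}\,dr,\qquad\text{so that}\qquad\int_0^\infty2s\,\hat E(\psi)\,ds\le\frac{2\log q}{(q-1)^2}\hat E(\phi).$$

Multiply (3.13) by $2s$ and integrate. The finite quantity $J=\int_0^\infty2sN(s)\,ds=\sum_T\phi_T^2\hat E_T(\mathbf n)$ then satisfies

$$J\le c_0(1-q^{-2})J+\frac{2c_0\log q}{(q-1)^2}\hat E(\phi)+c_0\sum_i\nu_i\phi_i^2 .$$

Choose $q$ with $c_0(1-q^{-2})\le1/2$. The claim follows from (3.2), (3.12) and $\sum_i\hat\mu_i\phi_i^2\le J$. □

## 4. Preconditioners.

We consider first the Schur complement and then the full matrix (1.1).

**4.1. The Schur complement.** The following theorem is the main result. For $\alpha=0$, its first case is (1.3).

**Theorem 4.1.** *Let $\mathbf n$ be a ground state, with $X$, $S_0$ and $\zeta$ given by (1.2) and (2.2). Then*

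$$\sigma(XS_0)\subset[1,\eta]\qquad\text{and}\qquad \min_{y\ne0}\max_{x\ne0}\frac{y^TBx}{\|x\|_{A_0}\|y\|_{K^{-1}}}\ge\eta^{-1/2},$$

*where $\eta$ is as follows.*

*Case 1. If $W=E$ and the mesh is weakly acute, then $\eta=9+8\zeta$.*

*Case 2. For any mesh and any $W$ satisfying (2.1), $\eta=c(1+\zeta)$, where $c$ depends only on $\chi$ and $\kappa$.*

*Proof.* The square of the inf-sup constant is $\lambda_{\min}(KS_0)$. In Case 1, $K$ is a Stieltjes matrix, and $X\preceq(9+8\zeta)K$ by (2.5) and Theorem 3.3. Proposition 2.3 gives both claims.

In Case 2, apply the same argument to the Stieltjes matrix of $\hat E$, using Theorem 3.5. With $\hat\eta=1+c(1+\zeta)$, it gives $\hat E(\Pi x)\le\hat\eta\hat E(x)$ and $\hat E(B^T\phi)\le\hat\eta\hat E(\phi)$. By (3.12), $\|\Pi\|_{A_0}^2\le6\chi^2\hat\eta$ and $X\preceq6\chi^2\hat\eta K$. Lemma 2.2 completes the proof. □

**Remark 4.2.** In Case 1 with $\alpha=0$, consider the conjugate gradient method for $S_0$ with approximate inverse $X$. After $j$ steps, the energy norm of the error is at most $2^{1-j}$ times its initial value. Each step needs three solves with $K$ and one product with $X$.

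**4.2. A block diagonal preconditioner.** Let $W=E$ and consider

$$\mathscr P=\operatorname{diag}(A_0,\ X^{-1},\ D).$$

This matrix is SPD and can be used with MINRES. Applying $\mathscr P^{-1}$ involves no inner iteration with a Schur complement.

Let $\hat A=A+C^TD^{-1}C$, and let the columns of $Z$ be a basis of $\ker(B)$. Denote by $\delta_1\le\dots\le\delta_{2k}$ the eigenvalues of $(Z^TA_0Z)^{-1}Z^T\hat AZ$. They are the eigenvalues of the second variation of $\Phi/2$ relative to $E$. In particular, $\delta_1\ge0$ at a ground state, and $\delta_1$ measures the stability of the equilibrium.

**Theorem 4.3.** *Let $W=E$ and let $\mathscr A$ be evaluated at a ground state. Up to factors in $[1/c,c]$, the eigenvalues of $\mathscr P^{-1}\mathscr A$ are*

$$-1\ \ (k+p\text{ times}),\qquad 1\ \ (k\text{ times}),\qquad\delta_1,\dots,\delta_{2k}, \tag{4.1}$$

*and $\delta_{2k}\le c$. Here $c$ depends only on $\beta$ and on upper bounds for $\chi$ and $\zeta$. It is an absolute constant if $\alpha=0$ and the mesh is weakly acute. In particular, if $\delta_1>0$, the spectral condition number of $\mathscr P^{-1}\mathscr A$ is comparable to $1/\delta_1$.*

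*Proof.* Since $M_i\succeq0$ and $\operatorname{tr}M_i\le\nu_i$, (2.3) gives

$$|x^T(A-A_0)x|\le\sum_i(|\mu_i|+\nu_i)|x_i|^2,\qquad|z^TCx|\le2\beta^{-1/2}\Big(\sum_i\nu_i|x_i|^2\Big)^{1/2}\|z\|_D .$$

Apply (3.2) and Theorem 3.3 or 3.5 to the three components of $x$, noting that $|\mu_i|\le\chi^2\hat\mu_i$. With a constant $c_1$ of the stated kind, we get

$$\|D^{-1}Cx\|_D\le c_1\|x\|_{A_0},\qquad\|\hat Ax\|_{A_0^{-1}}\le c_1\|x\|_{A_0}. \tag{4.2}$$

In particular $\delta_{2k}\le c_1$. For $u=(x;y;z)$, introduce the variables

$$\tau=(I-\Pi)x\in\ker(B),\quad r=Bx,\quad\tilde y=y+B\hat A\big(\tau+\tfrac12B^Tr\big),\quad\tilde z=z-D^{-1}Cx .$$

Then

$$u^T\mathscr Au=\tau^T\hat A\tau+2r^T\tilde y-\tilde z^TD\tilde z .$$

Relative to the quadratic form

$$\|\tau\|_{A_0}^2+\|r\|_X^2+\|\tilde y\|_{X^{-1}}^2+\|\tilde z\|_D^2, \tag{4.3}$$

this has exactly the eigenvalues (4.1).

Since $\|r\|_X=\|\Pi x\|_{A_0}\le\sqrt\eta\,\|x\|_{A_0}$ by Theorem 4.1, the sum of the first two terms of (4.3) is equivalent to $\|x\|_{A_0}^2$. By (4.2) and $B^TX^{-1}B\preceq A_0^{-1}$, both $\|\tilde y-y\|_{X^{-1}}$ and $\|\tilde z-z\|_D$ are bounded by a constant times $\|x\|_{A_0}$. Hence (4.3) is equivalent to $u^T\mathscr Pu$.

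By Ostrowski's theorem [11, Theorem 4.5.9], replacing a positive definite reference form by one within a factor $c$ multiplies each ordered eigenvalue by a number in $[1/c,c]$. This proves the theorem. □

## 5. Examples.

All examples use $W=E$ and uniform weakly acute meshes of size $h$.

**5.1. The twisted cell.** Let $\Omega$ be the unit interval on the third axis, with both ends anchored and $h=1/(k+1)$. For $0<\vartheta<\pi$, the field $\mathbf n_j=(\cos jh\vartheta,\sin jh\vartheta,0)^T$ with $U_j=jh$ is a critical point. Put $c=\cos h\vartheta$. By (2.3),

$$A=L\otimes I_3-\alpha^2h\,I\otimes e_3e_3^T,\qquad L=h^{-1}\operatorname{tridiag}(-1,2c,-1)\succ0 .$$

The matrix $B$ ignores the third components. Hence $BAB^T=cK$ and, whenever $A$ is invertible, $S_B=B(L\otimes I_3)^{-1}B^T$. Proposition 2.3 applies with

$$\eta=c\,\lambda_{\max}(L^{-1}K)=\frac{c(1-\cos\pi h)}{c-\cos\pi h}.$$

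The cell of [2, 16], with critical value $\alpha_c=\sqrt3\pi/2$, has $\vartheta=\pi/2$. Then $\eta=2c(1+c)/(1+2c)<4/3$. At this equilibrium, the original approximation of Beik and Benzi therefore satisfies

$$\sigma(BAB^TS_B)\subset[1,4/3)\qquad\text{for every }h .$$

In contrast, let $\alpha=0$, fix $k\ge2$, and let $\vartheta\to\pi$. The field is a ground state by Remark 2.1. We have $BAB^T\to\cos(\pi h)K\succ0$ and $\operatorname{tr}S_B=\operatorname{tr}L^{-1}\to\infty$, so $\lambda_{\max}(BAB^TS_B)\to\infty$. Thus Theorem 4.1 is false with $A$ in place of $A_0$, even when $A\succ0$.

**5.2. A point defect.** Let $\alpha=0$ and $\Omega=(-1,1)^3$. Take a cubic grid in which the origin is not a node, and divide each cube into six tetrahedra around a main diagonal, in the same way for all cubes. Anchor the director to $u_*(\xi)=\xi/|\xi|$ at all boundary nodes.

We use the theorem of Brezis, Coron and Lieb [5] that, on a ball centered at the origin, $u_*$ is the unique minimizer of the Dirichlet energy among $H^1$ maps into $\mathbb S^2$ with its boundary values.

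**Proposition 5.1.** *For any ground states $\mathbf n^h$ of this problem, as $h\to0$,*

$$\lambda_{\min}(KS_0)\to\frac19,\qquad\lambda_{\min}(A_0^{-1}A)\to-7,\qquad\liminf\lambda_{\max}(XS_0)\ge\frac{153}{25}.$$

*In particular, the constant $1/3$ in (1.3) and, for $\alpha=0$, the constant $8$ in (3.11) are best possible.*

*Proof. Step I.* The interpolant $I_hu_*$ satisfies $|\nabla I_hu_*|\le c/|\xi|$. By dominated convergence, $E(\mathbf n^h)\le E(I_hu_*)\to\int_\Omega|\nabla u_*|^2$. Moreover $\||\mathbf n^h|-1\|_{L^2}\le ch\,E(\mathbf n^h)^{1/2}$. Every weak $H^1$ limit point is thus a unit field with the boundary values of $u_*$ and no greater energy. Extending it by $u_*$ to a ball, we see that it equals $u_*$.

Hence $\mathbf n^h\to u_*$ in $L^2$. By the equivalence of the $L^2$ and nodal norms, $h^3\sum_i|\mathbf n_i^h-u_*(\xi_i)|^2\to0$.

*Step II.* Let $\phi\neq0$ be smooth, radial and compactly supported in $0<|\xi|<1$. Put $g=-\Delta\phi+2\phi/|\xi|^2$. Then $gu_*=-\Delta(\phi u_*)$, so

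$$\|gu_*\|_{H^{-1}}^2=J:=\int g\phi=\int\Big(|\nabla\phi|^2+\frac{2\phi^2}{|\xi|^2}\Big),\qquad\|g\|_{H^{-1}}^2\ge\frac{J^2}{\int|\nabla\phi|^2}.$$

Take $y_i=h^3g(\xi_i)$. Then $y^TK^{-1}y$ and $y^TS_0y$ are the energies of the finite element solutions of Poisson problems with lumped loads $g$ and $g\mathbf n^h$. By Step I and Poincaré's inequality, they converge to $\|g\|_{H^{-1}}^2$ and $J$. Therefore

$$\limsup\lambda_{\min}(KS_0)\le J^{-1}\int|\nabla\phi|^2 .$$

The constant in Hardy's inequality $\int\phi^2/|\xi|^2\le4\int|\nabla\phi|^2$ is approached by functions of the present kind, so the right side has infimum $1/9$.

Let $\Lambda_h=\lambda_{\max}(K^{-1}\operatorname{diag}(\mu_i))$. We have $\Lambda_h\le8$ by Theorem 3.3, and $\lambda_{\min}(KS_0)\ge1/(1+\Lambda_h)$ by (2.5) and Proposition 2.3. Thus $\lambda_{\min}(KS_0)\to1/9$ and $\Lambda_h\to8$. Finally, $\lambda_{\min}(A_0^{-1}A)=1-\Lambda_h$.

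*Step III.* Let $v$ be a smooth vector field compactly supported in $\Omega\setminus\{0\}$. By Step I, $\Pi I_hv\to(u_*\cdot v)u_*$ in $L^2$. Lemma 2.2 and lower semicontinuity give

$$\liminf\lambda_{\max}(XS_0)\ge\frac{\int|\nabla((u_*\cdot v)u_*)|^2}{\int|\nabla v|^2}. \tag{5.1}$$

Write $\omega=\xi/|\xi|$, $f_0=e_3/3$ and $f_2=\omega_3\omega-e_3/3$. These are spherical harmonics of degrees $0$ and $2$, with mean squares $1/9$ and $2/9$. For $v=\phi\,(25f_0+f_2)$ we have $(u_*\cdot v)u_*=9\phi\,(f_0+f_2)$.

The fields $\phi f_0$ and $\phi f_2$ are orthogonal in energy, and the energy of $\phi f_l$ is

$$\langle|f_l|^2\rangle\int\big(|\nabla\phi|^2+l(l+1)\phi^2/|\xi|^2\big).$$

As $\phi$ approaches equality in Hardy's inequality, the quotient in (5.1) tends to $81(1+50)/(625+50)=153/25$. □

**5.3. Local minimizers.** The next result shows that global minimality cannot be weakened to local minimality.

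**Proposition 5.2.** *Let $\alpha=0$ and $\Omega=(-R,R)^2$ with $R>1$, meshed uniformly by right triangles. There are boundary data and, for all small $h$, local minimizers $\mathbf n^h$ of $E$ among admissible fields such that*

$$\liminf_{h\to0}\lambda_{\max}(XS_0)\ge c\log R,$$

*where $c>0$ is an absolute constant.*

*Proof.* Anchor the director on $\partial\Omega$ to $u_*(\xi)=(2\xi,1-|\xi|^2)/(1+|\xi|^2)$. We recall the following facts [4, 5]. A map $u:\mathbb R^2\to\mathbb S^2$ of finite energy has integer degree $\frac1{4\pi}\int u\cdot(\partial_1u\times\partial_2u)$. Its energy is at least $8\pi|\deg u|$, with equality only if, in stereographic coordinates, it is a rational function of $\xi_1+\mathrm i\xi_2$ or of $\xi_1-\mathrm i\xi_2$. The map $u_*$ has degree one and energy $8\pi$.

Let $u$ be a unit field on $\Omega$ with the boundary values of $u_*$, extended by $u_*$ to the plane. The degree is continuous in $H^1(\Omega)$, so it equals one if $\|u-u_*\|_{H^1}\le\epsilon$ with $\epsilon$ small. If in addition $E(u)\le E(u_*)$, then $u$ is rational and agrees with $u_*$ outside $\Omega$. Hence $u=u_*$.

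Let $\mathbf n^h$ minimize $E$ among the admissible fields in this closed $H^1$ ball, which contains $I_hu_*$ for small $h$. As in Step I above, $\mathbf n^h\to u_*$ weakly, and the energies converge. The convergence is therefore strong. So for small $h$ the field $\mathbf n^h$ lies in the interior of the ball and is a local minimizer.

The argument for (5.1) applies again, now for every $v\in C_c^\infty(\Omega;\mathbb R^3)$. Take $v=\phi e_3$, where $\phi$ is a smoothed logarithmic cutoff with $\phi=1$ on the unit disk and $\int|\nabla\phi|^2\le7/\log R$. The numerator is at least $\int_{|\xi|<1}|\nabla((u_*\cdot e_3)u_*)|^2$, which is positive and independent of $R$. □

## 6. Conclusions.

Applied to the Laplacian part of the leading block, the Schur complement approximation of Beik and Benzi is uniformly accurate at ground states, including those with defects. The reason is that a global minimizer cannot concentrate more energy than a Hardy inequality allows. For the one-constant energy without field on weakly acute meshes, the radial point defect is asymptotically the worst case for the inf-sup constant.

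Some questions remain open. The best upper endpoint in (1.3) lies between $6.12$ and $9$, and we have not determined it. We do not claim that the dependence on $\zeta$ is optimal, and for $d\ge2$ we have not bounded $V$ by the applied voltage. Theorem 4.3 gives no lower bound for $\delta_1$, which vanishes at a degenerate ground state. Finally, our estimates concern the Newton matrix at the ground state itself. They extend by continuity to nearby iterates, with slightly weaker constants, but the neighborhood may depend on the mesh.
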